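# Sharp Errors and Sample Sizes for Gradient Approximations in Derivative-Free Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many noisy function values are needed to approximate a gradient in $\mathbb R^n$ to relative error $\theta$ with probability $1-\delta$. For Gaussian smoothing and smoothing on a sphere, Berahas, Cao, Choromanski and Scheinberg gave sufficient sample sizes of order $n/(\delta\theta^2)$ and $n\theta^{-2}\log(n/\delta)$, and asked for a stronger lower bound. We determine the worst-case error of these methods under bounded noise, including its leading constant, as a function of the sample size, the sampling radius and the noise level. This gives asymptotically exact sample sizes and gradient thresholds. We also find the largest success probability that any adaptive randomized method can guarantee with a given number of evaluations. When the gradient is sufficiently above the noise, smoothing needs $(1+o(1))n/\theta^2$ directions, while the optimal number of evaluations is $(1-\theta^2+o(1))n$. A randomly rotated simplex attains this optimum.

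## 1 Introduction

Suppose that a smooth function $\phi:\mathbb R^n\to\mathbb R$ is to be minimized, and that only $f=\phi+\epsilon$ can be evaluated, where $|\epsilon|\le\epsilon_f$. Many algorithms build an estimate $g(x)$ of $\nabla\phi(x)$ from values of $f$. Line search methods retain their usual complexity, down to a level set by the noise, if the *norm condition*
$$\|g(x)-\nabla\phi(x)\|\le\theta\|\nabla\phi(x)\| \tag{1.1}$$
holds with probability $1-\delta$ for suitably small $\theta,\delta\in(0,1)$ [2, 3].

The smoothing estimates [4, 5] have the form
$$g(x)=\frac1N\sum_{i=1}^Nq(u_i)u_i,\qquad q(u)=\frac{f(x+hu)-f(x)}h\quad\text{or}\quad q(u)=\frac{f(x+hu)-f(x-hu)}{2h},\tag{1.2}$$
with independent directions $u_i$. Standard Gaussian directions give the forward and central Gaussian smoothed gradients, GSG and cGSG, with sampling radius $\sigma=h$. Directions uniform on the sphere of radius $\sqrt n$ give BSG and cBSG, with $\sigma=h\sqrt n$.

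Berahas, Cao, Choromanski and Scheinberg [1] derived conditions on $N$, $\sigma$ and $\|\nabla\phi(x)\|$ under which these four estimates satisfy (1.1). Their lower bound on $N$ concerns GSG on linear functions and is vacuous for $\delta\ge1/4$. They left open whether $N>n$ is necessary when $\theta<1/2$ and $\delta=1/2$.

Several ingredients of that analysis have sharper forms elsewhere. Concentration and Poincaré inequalities improve the variance bounds [6, 7], and on the sphere the bias due to noise is $O(\sqrt n\,\epsilon_f/\sigma)$ [8]. The survey [9] collects second-moment bounds, including those for projections onto random subspaces. The mean-square error of smoothing as $\sigma\to0$ is treated in [10]. Loginov et al. [11] analyze differences along random orthonormal frames; for Lipschitz Hessians their bounds give an error of order $(nM\epsilon_f^2)^{1/3}$. The orders of the mean-square error of central differences can therefore be read from earlier work, and we do not claim them as new.

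Our goal is to replace sufficient conditions by exact ones. To our knowledge, the worst-case constants with curvature and noise, the matching bounds at every confidence level, and the exact optimal success probability over all methods have not been obtained before.

**Organization.** The rest of this section lists the assumptions and results. Section 2 treats smoothing and then arbitrary methods, and Section 3 contains final remarks. Some calculations are deferred to Appendix A.

### 1.1 Assumptions

**Assumption 1.1 (Bounded noise).** $\epsilon$ is a Borel function with $|\epsilon(y)|\le\epsilon_f$ for all $y$.

**Assumption 1.2 (Lipschitz gradient).** $\nabla\phi$ is $L$-Lipschitz, with $L>0$.

**Assumption 1.3 (Lipschitz Hessian).** $\nabla^2\phi$ is $M$-Lipschitz in the operator norm, with $M>0$.

Assumption 1.1 is always in force. As in the smoothing analysis of [1], the function $\epsilon$ is arbitrary but is fixed before the directions are drawn. We distinguish three cases, each covering both distributions of directions:

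- **F:** forward differences under Assumption 1.2, with $p=1$;
- **C1:** central differences under Assumption 1.2, with $p=1$;
- **C2:** central differences under Assumption 1.3, with $p=2$.

Fix $x$ and $n\ge3$, and write $g=g(x)$, $a=\nabla\phi(x)$ and $\gamma=\|a\|>0$. An *instance* is a pair $(\phi,\epsilon)$ that satisfies the relevant assumptions and has the given $\gamma$. The constants $c,C,n_0$, and those implicit in $O(\cdot)$ and $\asymp$, are absolute.

### 1.2 Summary of Results

Theorem 2.4 gives an explicit quantity $\mathcal E_N$ that equals the worst-case error of (1.2) up to a factor $1+O(\sqrt{\log(1/\delta)/\min\{n,N\}})$. Theorem 2.5 gives matching upper and lower bounds for arbitrarily small $\delta$. Proposition 2.8 answers the question of [1] with explicit constants. Theorems 2.9 and 2.10 identify the optimal number of evaluations over all methods.

**Table 1.** Main term of the sample size, and threshold on $\theta\|\nabla\phi(x)\|$ up to constants. The new sample sizes are necessary and sufficient up to a factor $1+o(1)$ when $n\to\infty$, $\theta$ is fixed, $\delta\le1/2$, $\log(1/\delta)=o(n)$, and the threshold is exceeded by a factor tending to infinity.

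| Method | Size in [1] | Threshold in [1] | Size here | Threshold here |
|---|---|---|---|---|
| GSG | $9n/(\delta\theta^2)$ | $n\sqrt{L\epsilon_f}$ | $n/\theta^2$ | $\sqrt{(\theta n+\sqrt n)L\epsilon_f}$ |
| BSG | $6n\theta^{-2}\log(n/\delta)$ | $n\sqrt{L\epsilon_f}$ | $n/\theta^2$ | $\sqrt{(\theta n+\sqrt n)L\epsilon_f}$ |
| cGSG (C2) | $9n/(\delta\theta^2)$ | $n^{7/6}(M\epsilon_f^2)^{1/3}$ | $n/\theta^2$ | $n^{1/3}(M\epsilon_f^2)^{1/3}$ |
| cBSG (C2) | $6n\theta^{-2}\log(n/\delta)$ | $n^{7/6}(M\epsilon_f^2)^{1/3}$ | $n/\theta^2$ | $n^{1/3}(M\epsilon_f^2)^{1/3}$ |
| cGSG, cBSG (C1) | – | – | $n/\theta^2$ | $n^{1/4}\sqrt{L\epsilon_f}$ |
| Best method | $n$ (forward differences) | $\sqrt{nL\epsilon_f}$ | $(1-\theta^2)n$ | $n^{1/4}\sqrt{L\epsilon_f}$ |

## 2 Gradient Approximations and Sample Sizes

Let $u=(z,u')\in\mathbb R\times\mathbb R^{n-1}$ have either distribution in (1.2), and let $Z\sim\mathcal N(0,1)$. Since $\mathbb Euu^\top=I$, every scalar random variable $w$ satisfies
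$$\|\mathbb E[wu]\|\le\|w\|_{L^2}.\tag{2.1}$$
We write $\|\cdot\|_{\psi_2}$ and $\|\cdot\|_{\psi_1}$ for the sub-Gaussian and sub-exponential norms, and use the following standard facts [12, 13].

**(T1) Concentration.** If $F$ is $\Lambda$-Lipschitz on the support of $u$, then $\|F(u)-\mathbb EF(u)\|_{\psi_2}\le C\Lambda$. If $F$ is $C^1$, then $\operatorname{Var}F(u)\le2\mathbb E\|\nabla F(u)\|^2$. If $U$ is uniform on $SO(n)$ and $F$ is $\Lambda$-Lipschitz in the Frobenius norm, then $\|F(U)-\mathbb EF(U)\|_{\psi_2}\le C\Lambda/\sqrt n$.

**(T2) Gaussian isoperimetry.** If $G\sim\mathcal N(0,I)$ and $F$ is odd and $\Lambda$-Lipschitz, then $|F(G)|$ is stochastically dominated by $\Lambda|Z|$.

**(T3) Bernstein's inequality.** We have $\|XY\|_{\psi_1}\le\|X\|_{\psi_2}\|Y\|_{\psi_2}$. A sum of $N$ martingale differences with conditional $\psi_1$ norms at most $\Lambda$ has absolute value at most $C\Lambda(\sqrt{N\ell}+\ell)$ with probability at least $1-2e^{-\ell}$.

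**(T4)** The total variation distance between $z$ and $Z$ is $O(1/n)$ [14].

### 2.1 Gradient Estimation via Smoothing

The curvature and the noise enter through
$$s=Lh\sqrt n\ \ (p=1),\qquad s=\tfrac12Mh^2n\ \ (p=2),\qquad t=\epsilon_f/h .$$
Put $\kappa=\sqrt{2/\pi}$, $\kappa_\tau=\kappa e^{-\tau^2/2}$ and $\nu_\tau=\mathbb P(|Z|\le\tau)$. We define a set $\mathcal P$ of pairs $(B,V)$, which represent a bias and a second moment. In cases C1 and C2, it consists of the single pair
$$B=s+\kappa t,\qquad V=(\gamma+s)^2+2\kappa t(\gamma+s)+t^2 .$$
In case F, it consists of the pairs
$$B=s\sin\omega+\kappa_\tau t,\qquad V=\gamma^2+t^2+\mu_\omega^2+2\kappa_\tau\gamma t+2\nu_\tau\mu_\omega t,$$
where $\mu_\omega=t+\frac12s\sqrt n\cos\omega$, $\omega\in[0,\pi/2]$ and $\tau\in[0,\infty]$. We will show that the worst-case error is
$$\mathcal E_N=\max_{(B,V)\in\mathcal P}\Big(B^2+\frac nNV\Big)^{1/2}.\tag{2.2}$$
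Let $K=\gamma+t+s$ in the central cases and $K=\gamma+t+s\sqrt n$ in case F. Then
$$\mathcal E_N\asymp s+t+K\sqrt{n/N}.\tag{2.3}$$
For the lower bound in case F, take $\omega=\pi/4$ and $\tau=0$.

Decompose the difference quotient as
$$q(u)=a^\top u+r(u)+\xi(u)+\xi_0,$$
where $a^\top u+r(u)$ is the quotient of $\phi$. In case F, $\xi(u)=\epsilon(x+hu)/h$ and $\xi_0=-\epsilon(x)/h$. In the central cases, $\xi$ is the quotient of $\epsilon$, $\xi_0=0$, and $r$ is odd. In all cases,
$$|\xi|,|\xi_0|\le t,\qquad r(0)=0,\qquad\|\nabla r(u)\|\le s(\|u\|/\sqrt n)^p.\tag{2.4}$$
Indeed, $\nabla r(0)=0$, the map $\nabla r$ is $(s/\sqrt n)$-Lipschitz if $p=1$, and $\|\nabla^2r(u)\|\le2s\|u\|/n$ if $p=2$.

The bias is $b=\mathbb Eg-a=\mathbb E[ru]+\mathbb E[\xi u]$. Choose $\tau\in[0,\infty]$ with $|\mathbb E\xi|=\nu_\tau t$. Appendix A.1 shows that
$$\|\mathbb E[ru]-\mathbb E\nabla r\|\le\frac{Cs}{\sqrt n},\qquad\|\mathbb E\nabla r\|\le s,\qquad\|\mathbb E[\xi u]\|\le\kappa_\tau t+\frac{Ct}{\sqrt n}.\tag{2.5}$$

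For forward differences, curvature can either bias the estimate or increase its variance through the mean of $r$. The first lemma gives the trade-off.

**Lemma 2.1.** *In case F, write $\|\mathbb E\nabla r\|=s\sin\omega$ with $\omega\in[0,\pi/2]$. Then $|\mathbb Er|\le\frac12s\sqrt n\cos\omega$.*

*Proof.* Let $\Lambda=s/\sqrt n$. For all $u,v$,
$$r(u)+\nabla r(u)^\top(v-u)-\tfrac\Lambda2\|v-u\|^2\le r(v)\le\tfrac\Lambda2\|v\|^2.$$
The choice $v=u/2+\nabla r(u)/(2\Lambda)$ gives the known interpolation inequality [15]
$$r(u)\le\tfrac\Lambda2\|u\|^2-\tfrac1{4\Lambda}\|\nabla r(u)-\Lambda u\|^2 .$$
We have $\mathbb Eu=0$, $\mathbb E\|\Lambda u\|^2=s^2$ and $\mathbb E\|\nabla r-\mathbb E\nabla r\|^2\le s^2\cos^2\omega$. Separating the mean and using the triangle inequality in $L^2$ gives
$$\mathbb E\|\nabla r-\Lambda u\|^2\ge s^2\sin^2\omega+(s-s\cos\omega)^2=2s^2(1-\cos\omega).$$
Hence $\mathbb Er\le\frac12s\sqrt n\cos\omega$. The same argument applies to $-r$. ∎

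**Lemma 2.2.** *Let $D^2=\|b\|^2+\frac nN\mathbb Eq^2$. Every instance has $D^2\le(1+C/\sqrt n)\mathcal E_N^2$, and some instance has $D^2\ge(1-C/\sqrt n)\mathcal E_N^2$.*

*Proof.* By (2.3), we may neglect errors $O((s+t)/\sqrt n)$ in $\|b\|$ and $O(K^2/\sqrt n)$ in $\mathbb Eq^2$.

*Upper bound, case F.* Take $\omega$ from Lemma 2.1 and $\tau$ from (2.5). Then $\|b\|\le B+O((s+t)/\sqrt n)$. By (T1), $\|r-\mathbb Er\|_{L^2}\le Cs\le CK/\sqrt n$. With $\mu=\mathbb Er+\xi_0$, it follows that
$$\mathbb Eq^2=\gamma^2+\mathbb E\xi^2+\mu^2+2a^\top\mathbb E[\xi u]+2\mu\,\mathbb E\xi+O(K^2/\sqrt n).\tag{2.6}$$
Lemma 2.1 gives $|\mu|\le\mu_\omega$, so $\mathbb Eq^2\le V+O(K^2/\sqrt n)$.

*Upper bound, central cases.* The bound on $\|b\|$ follows from (2.5). Write a standard Gaussian vector as $G=\lambda\Theta$, with $\Theta$ uniform on the sphere of radius $\sqrt n$ and $\lambda=\|G\|/\sqrt n$ independent of $\Theta$. We may take $u=G$ or $u=\Theta$.

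Let $w(u)=a^\top u+r(u)$. For fixed $\lambda'\ge0$, the function $\Theta\mapsto w(\lambda'\Theta)-w(\Theta)$ is odd. Its gradient is
$$(\lambda'-1)\nabla w(\lambda'\Theta)+\nabla r(\lambda'\Theta)-\nabla r(\Theta),$$
which has norm at most $CK|\lambda'-1|(1+\lambda')^2$ on the sphere. Apply the variance bound in (T1) conditionally on $\lambda$, with $\lambda'=\lambda$ and with $\lambda'=\min\{\lambda,1\}$. Since $\mathbb E(\lambda-1)^2(1+\lambda)^4\le C/n$, both choices of $u$ satisfy
$$\|w(u)-\bar w(G)\|_{L^2}\le CK/\sqrt n,\qquad\text{where }\ \bar w(G)=w(\min\{\lambda,1\}\Theta).$$
The function $\bar w$ is $w$ composed with the projection onto the ball of radius $\sqrt n$. It is therefore odd and $(\gamma+s)$-Lipschitz, and (T2) gives
$$\|q\|_{L^2}\le\big\|(\gamma+s)|Z|+t\big\|_{L^2}+CK/\sqrt n=\sqrt V+CK/\sqrt n .$$

*Extremal instances.* Take $x=0$ and $\phi(y)=\gamma y_1+H(y)$, where $y=(y_1,y')$. For each $\omega\in[0,\pi/2]$, Appendix A.2 constructs a positively 2-homogeneous function $H_\omega$ with $L$-Lipschitz gradient such that
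$$H_\omega(0,y')=\tfrac L2\cos\omega\,\|y'\|^2,\qquad\partial_1H_\omega(0,y')=L\sin\omega\,\|y'\|,\tag{2.7}$$
and such that $H_{\pi/2}$ is odd. Expanding in the first coordinate gives
$$hH_\omega(u)=\frac s{\sqrt n}\Big(\tfrac12\cos\omega\,\|u\|^2+\sin\omega\,z\|u'\|+O(z^2)\Big)=\frac{s\cos\omega}{2\sqrt n}\|u\|^2+sz\sin\omega+O_{L^2}\Big(\frac s{\sqrt n}\Big).\tag{2.8}$$
The last step uses the bounded fourth moments of $z$ and $\|u'\|-\sqrt n$.

In case F, let $(\omega,\tau)$ attain the maximum in (2.2). Take $H=H_\omega$, $\epsilon(0)=-\epsilon_f$, and $\epsilon(y)=\epsilon_f\operatorname{sign}(y_1/h+\tau)$ for $y\ne0$. Then $r=hH_\omega$, $\xi_0=t$ and $\xi=t\operatorname{sign}(z+\tau)$. By (2.8), symmetry and (T4), the following hold up to errors $O((s+t)/\sqrt n)$:
$$\mathbb E[ru]=s\sin\omega\,e_1,\qquad\mu=\mu_\omega,\qquad\mathbb E\xi=\nu_\tau t,\qquad\mathbb E[\xi u]=\kappa_\tau te_1 .$$
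With (2.6), this shows that both $B$ and $V$ are attained up to negligible errors.

In the central cases, take $\epsilon(y)=\epsilon_f\operatorname{sign}y_1$. In case C1, take $H=H_{\pi/2}$. In case C2, take $H(y)=\frac M6(3y_1\|y'\|^2-y_1^3)$, whose Hessian is $M$-Lipschitz by Appendix A.2; then $r(u)=\frac sn(z\|u'\|^2-z^3/3)$. In both cases $r=sz+O_{L^2}(s/\sqrt n)$, so
$$q=(\gamma+s)z+t\operatorname{sign}z+O_{L^2}(s/\sqrt n).$$
Since $\mathbb E|z|=\kappa+O(n^{-1/2})$, this and (2.1) again give $B$ and $V$. ∎

We next show that the error concentrates around $D$. For very small failure probabilities $\delta=e^{-\ell}$, we also need
$$\mathcal Q_{N,\ell}=s+t+K\sqrt{\frac{n+\ell}N}+I_G\,\frac{s\,\ell^{1+p/2}}{n^{p/2}N},$$
where $I_G=1$ for Gaussian directions and $I_G=0$ on the sphere.

**Lemma 2.3.** *For every instance and $\ell\ge1$, each of the following holds with probability at least $1-e^{-\ell}$.*

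*(a) If $\ell\le\min\{n,N\}$, then $\big|\|g-a\|^2-D^2\big|\le C\eta\,\mathcal E_N^2$, where $\eta=\sqrt{\ell/\min\{n,N\}}$.*

*(b) If $N\ge n+\ell$, then $\|g-a\|\le C\mathcal Q_{N,\ell}$.*

*Proof.* We intersect fewer than ten events. Since $\ell\ge1$, the constants can be chosen so that each fails with probability at most $e^{-\ell}/10$.

*Truncation.* Let $\Pi$ be the projection onto the ball of radius $2\sqrt n$. Set $\tilde q=q-r+r\circ\Pi$, and let $\tilde g$ and $\tilde b$ be the corresponding estimate and bias. The function $r\circ\Pi$ is $4s$-Lipschitz. Its mean is zero in the central cases, and at most $s\sqrt n/2$ in absolute value in case F. Thus $\|\tilde q\|_{\psi_2}\le CK$.

On the sphere, $\tilde q=q$. For Gaussian directions, let $W=(\|u\|-\sqrt n)_+$, which has bounded $\psi_2$ norm. If $\|u\|>2\sqrt n$, then $\|u\|\le2W$. Hence (2.4) gives
$$|q-\tilde q|\le Csn^{-p/2}W^{p+1},\qquad|q-\tilde q|\,\|u\|\le Csn^{-p/2}W^{p+2}.$$
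In particular, $\|q-\tilde q\|_{L^2}$ and $\|b-\tilde b\|$ are $O(s/\sqrt n)$, and $\|\tilde b\|\le C(s+t)$.

The quantity $(\sum_iW_i^{p+2})^{1/(p+2)}$ is a 1-Lipschitz function of the Gaussian vector $(u_1,\dots,u_N)$, with mean at most $CN^{1/(p+2)}$. By (T1) in dimension $nN$, we may assume that
$$\|g-\tilde g\|\le C I_G\,sn^{-p/2}\big(1+\ell^{1+p/2}/N\big).\tag{2.9}$$

Let $m=\mathbb E[\tilde qu]$, $X_i=\tilde q(u_i)u_i-m$ and $S_j=X_1+\dots+X_j$. Then $\tilde g-a=\tilde b+S_N/N$ and $\|m\|\le CK$. Moreover, $\|v^\top X_i\|_{\psi_1}\le CK\|v\|$ for every fixed $v$.

*Part (b).* Apply (T3) to $v^\top S_N$ for every $v$ in a $\frac12$-net of the unit sphere with at most $5^n$ points. A union bound gives $\|S_N\|\le CK(\sqrt{N(n+\ell)}+n+\ell)$. Together with (2.9), this proves (b).

*Part (a), diagonal terms.* We have
$$\big|\|X_i\|-\sqrt n\,|\tilde q(u_i)|\big|\le\zeta_i:=\|m\|+|\tilde q(u_i)|\,\big|\|u_i\|-\sqrt n\big|,\qquad\|\zeta_i\|_{\psi_1}\le CK.$$
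For a large constant $C'$, the terms with $\zeta_i>C'K\ell$ contribute at most $CK^2Ne^{-\ell}$ to $\mathbb E\sum\zeta_i^2$. The other terms sum to at most $C'K\ell\sum\zeta_i$, and $\sum\zeta_i\le CKN$ by (T3). Using Markov's inequality for the large terms, we obtain $\sum\zeta_i^2\le CK^2N\ell$.

Also, (T3) gives $\sum\tilde q(u_i)^2=N(\mathbb E\tilde q^2+O(\eta K^2))$. By the triangle inequality in $\mathbb R^N$,
$$\sum_{i=1}^N\|X_i\|^2=nN\big(\mathbb E\tilde q^2+O(\eta K^2)\big).\tag{2.10}$$

*Part (a), off-diagonal terms.* Let $R=AK\sqrt{nN}$, and let $T$ be the first $j\le N$ with $\|S_j\|>R$, or $\infty$ if there is none. The variables $X_i^\top S_{i-1}\mathbf 1\{i\le T\}$ are martingale differences with conditional $\psi_1$ norm at most $CKR$. By (T3), their sum $J$ satisfies
$$|J|\le CKR\sqrt{N\ell}\le CA\eta K^2nN .$$
Consequently,
$$\|S_{\min\{T,N\}}\|^2=\sum_{i\le\min\{T,N\}}\|X_i\|^2+2J\le C(1+A)K^2nN.$$
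For a large absolute constant $A$, this is less than $R^2$, so $T=\infty$. By (2.10), $\|S_N\|^2=nN(\mathbb E\tilde q^2+O(\eta K^2))$.

Finally, (T3) and (2.3) give $|\tilde b^\top S_N|/N\le C(s+t)K\sqrt{\ell/N}\le C\eta\mathcal E_N^2$. Therefore
$$\|\tilde g-a\|^2=\|\tilde b\|^2+\tfrac nN\mathbb E\tilde q^2+O(\eta\mathcal E_N^2)=D^2+O(\eta\mathcal E_N^2).$$
Under the hypothesis of (a), the right side of (2.9) is $O(s\eta)$. We may thus replace $\tilde g$ by $g$. ∎

**Theorem 2.4.** *Consider case F, C1 or C2, with either distribution and any $h>0$. Let $1\le\ell\le\min\{n,N\}$ and $\eta=\sqrt{\ell/\min\{n,N\}}$. Every instance satisfies*
$$\mathbb P\big(\|g-a\|\le(1+C\eta)\mathcal E_N\big)\ge1-e^{-\ell},$$
*and some instance satisfies*
$$\mathbb P\big(\|g-a\|\ge(1-C\eta)\mathcal E_N\big)\ge1-e^{-\ell}.$$

*Proof.* Combine Lemmas 2.2 and 2.3(a), using $\eta\ge n^{-1/2}$. ∎

**Theorem 2.5.** *Let $\ell\ge1$ and $N\ge n+\ell$. Every instance has $\|g-a\|\le C\mathcal Q_{N,\ell}$ with probability at least $1-e^{-\ell}$. If $n\ge n_0$, some instance has $\|g-a\|\ge c\mathcal Q_{N,\ell}$ with probability greater than $e^{-\ell}$.*

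*Proof.* The upper bound is Lemma 2.3(b). For the lower bound, it suffices to treat each term of $\mathcal Q_{N,\ell}$ with a separate instance.

Theorem 2.4 gives an error of at least $\mathcal E_N/2$ with probability at least $1-1/e>e^{-\ell}$. This suffices if $\ell\le n$, since then $\mathcal Q_{N,\ell}\le C\mathcal E_N$. Suppose that $\ell>n$. Since $\ell\le N$, only two terms remain: the Gaussian term, and $K'\sqrt{\ell/N}$, where $K'=\gamma$ in the central cases and $K'=\gamma+s\sqrt n$ in case F. Take $x=0$ and $\epsilon=0$, and let $Y$ be the first coordinate of $q(u)u-a$.

For $K'\sqrt{\ell/N}$, take $\phi(y)=\gamma y_1$, adding $L\|y\|^2/2$ in case F. Then $Y=\gamma(z^2-1)$, plus the uncorrelated term $s\|u\|^2z/(2\sqrt n)$ in case F. Thus $\mathbb EY=0$ and $\|Y\|_{L^2}\asymp\|Y\|_{L^4}\asymp K'$.

The mean $\bar Y$ of $k$ independent copies has $L^2$ and $L^4$ norms of order $K'/\sqrt k$. Hölder's inequality gives $\mathbb E\bar Y_+=\frac12\mathbb E|\bar Y|\ge cK'/\sqrt k$. The Paley–Zygmund inequality then gives
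$$\mathbb P(\bar Y\ge cK'/\sqrt k)\ge c_0\tag{2.11}$$
for an absolute $c_0\in(0,1/e)$. Split the sample into $j=\lfloor\ell/(2\log(1/c_0))\rfloor\ge1$ nonempty blocks of size at most $2N/j$. With probability at least $c_0^j\ge e^{-\ell/2}$, the event in (2.11) occurs in every block. In that case $\|g-a\|\ge cK'\sqrt{\ell/N}$.

For the Gaussian term, take $\phi(y)=\gamma y_1+Ly_1|y_1|/2$ if $p=1$, and $\phi(y)=\gamma y_1+My_1^3/6$ if $p=2$. Then
$$Y\ge\gamma(z^2-1)+\tfrac13sn^{-p/2}|z|^{p+2}.$$
Let $z_i$ be the first coordinate of $u_i$. By (2.11) applied to $z^2-1$, the event that $|z_1|\ge\sqrt\ell$ and $\sum_{i\ge2}(z_i^2-1)\ge0$ has probability at least $c\ell^{-1/2}e^{-\ell/2}$. This exceeds $e^{-\ell}$ because $\ell>n_0$. On this event, $\|g-a\|\ge s\ell^{1+p/2}/(3n^{p/2}N)$. ∎

We now return to the norm condition. Let $N_{\min}$ be the least $N$ for which (1.1) holds with probability at least $1-\delta$ on every instance.

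**Corollary 2.6.** *Fix $c_1\in(0,1)$ and let $n\to\infty$. All other parameters may depend on $n$, subject to $\theta\le1-c_1$, $\delta\le1/2$ and $\log(1/\delta)=o(n)$. If $s+\kappa t\le(1-c_1)\theta\gamma$, then*
$$N_{\min}=(1+o(1))N_0,\qquad N_0=\max_{(B,V)\in\mathcal P}\frac{nV}{\theta^2\gamma^2-B^2}.$$
*If $s+\kappa t\ge(1+c_1)\theta\gamma$, then for large $n$ no sample size suffices.*

*Proof.* Let $P$ project onto the span of the directions. Since $g$ lies in this span, (1.1) implies $\|Pa\|^2\ge(1-\theta^2)\gamma^2$. Also $\mathbb E\|Pa\|^2\le N\gamma^2/n$. Markov's inequality therefore excludes $N<\sqrt n$.

For $N\ge\sqrt n$, Theorem 2.4 with $\ell=1$ gives an instance with error at least $(1-o(1))\mathcal E_N$ with probability greater than $1/2$. Since $\mathcal E_N\ge\max_{\mathcal P}B=s+\kappa t$, the second claim follows.

For the first claim, fix $\zeta\in(0,1)$. Every pair in $\mathcal P$ satisfies $\theta^2\gamma^2-B^2\ge c_1\theta^2\gamma^2$. If $N\le(1-\zeta)N_0$, then $\mathcal E_N^2\ge(1+c_1\zeta)\theta^2\gamma^2$, so $N$ is insufficient. If $N\ge(1+\zeta)N_0$, then $N\ge n$ and $\mathcal E_N^2\le(1-c_1\zeta/2)\theta^2\gamma^2$. Theorem 2.4 with $\ell=\max\{1,\log(1/\delta)\}$ then shows that $N$ suffices. ∎

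Minimizing $s+\kappa t$ over $h$ gives the asymptotically exact gradient norm below which no radius and no sample size can guarantee (1.1):
$$\frac2\theta\big(\kappa\sqrt n\,L\epsilon_f\big)^{1/2}\quad(p=1),\qquad\frac3{2\theta}\big(\kappa^2nM\epsilon_f^2\big)^{1/3}\quad(p=2).$$

For $\epsilon_f>0$, the following radii do not require knowledge of $\gamma$. The table also defines a threshold $\Gamma$.

| Case | $h$ | $\theta\Gamma$ |
|---|---|---|
| F | $\sqrt{\epsilon_f/(L(\theta n+\sqrt n))}$ | $\sqrt{(\theta n+\sqrt n)L\epsilon_f}$ |
| C1 | $n^{-1/4}\sqrt{\epsilon_f/L}$ | $n^{1/4}\sqrt{L\epsilon_f}$ |
| C2 | $(\epsilon_f/(nM))^{1/3}$ | $(nM\epsilon_f^2)^{1/3}$ |

**Corollary 2.7.** *Use these radii, and let $\ell=\max\{1,\log(1/\delta)\}$. For every $n\ge3$, condition (1.1) holds with probability at least $1-\delta$ if*
$$\gamma\ge C\Gamma\qquad\text{and}\qquad N\ge C\,\frac{n+\ell}{\theta^2}+I_G\,\frac{\ell^{1+p/2}}{n^{p/2}}.$$
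*In the limit of Corollary 2.6, if $\gamma/\Gamma\to\infty$, then $N_{\min}=(1+o(1))n/\theta^2$.*

*Proof.* The radii give $s,t\le\theta\Gamma$, and also $s\sqrt n\le\Gamma$ in case F. Hence $K\le\gamma+2\Gamma$, and Theorem 2.5 gives the first claim. If $\gamma/\Gamma\to\infty$, then $B=o(\theta\gamma)$ and $V=(1+o(1))\gamma^2$ uniformly on $\mathcal P$. ∎

The order of $\Gamma$ cannot be improved. If $N\ge n\ge n_0$ and (1.1) holds with probability at least $1/2$ on every instance, then Theorem 2.4 forces $\mathcal E_N\le2\theta\gamma$. Minimizing (2.3) over $h$ gives $\gamma\ge c\Gamma$ in the central cases. It gives the same conclusion in case F when $N=O(n/\theta^2)$.

#### 2.1.1 An explicit lower bound on $N$

The question raised in [1, Section 2.3.1] has an answer without unspecified constants.

**Proposition 2.8.** *Let $f=\phi$ be linear. If GSG satisfies (1.1) with probability at least $1/2$, then*
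$$N>\frac{n-5/3}{2-2\sqrt{1-\theta^2}}.$$
*In particular, if $\theta\le1/2$, then $N>(2+\sqrt3)(n-5/3)>n$.*

*Proof.* Rotate so that $a=\gamma e_1$, and let $X=\frac1N\sum z_i^2$. Given the $z_i$, the last $n-1$ coordinates of $g$ are independent $\mathcal N(0,\gamma^2X/N)$ variables. Hence
$$\|g-a\|^2/\gamma^2=(X-1)^2+XY/N,\qquad Y\sim\chi^2_{n-1}.$$
Condition (1.1) implies $Y/N\le2-X-(1-\theta^2)/X\le2-2\sqrt{1-\theta^2}$. The claim follows because the median of $\chi^2_{n-1}$ exceeds $n-5/3$ [16]. ∎

### 2.2 Gradient Estimation via a Random Simplex

We next ask how few evaluations any method can use. The upper bound combines regular simplex gradients [17] with random subspace projection [9, 18]. Its use of the Poincaré inequality is similar to that in [7, 11].

For $1\le k\le n$, let $v_0,\dots,v_k$ be unit vectors forming a regular simplex centered at the origin. Let $U$ be uniform on $SO(n)$, put $w_i=Uv_i$, and let $P$ project onto the span of the $w_i$. Then $\sum w_i=0$ and $\sum w_iw_i^\top=\frac{k+1}kP$. Using $k+1$ evaluations, set
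$$g=\frac k{(k+1)\sigma}\sum_{i=0}^kf(x+\sigma w_i)\,w_i.\tag{2.12}$$
The variable $\beta_k=\|(I-P)a\|^2/\gamma^2$ has the $\mathrm{Beta}(\frac{n-k}2,\frac k2)$ distribution, with the conventions $\beta_n=0$ and $\beta_0=1$. Write $\pi_k(v)=\mathbb P(\beta_k\le v)$.

**Theorem 2.9.** *If $f=\phi$ is affine, then (2.12) satisfies (1.1) with probability exactly $\pi_k(\theta^2)$. Under Assumptions 1.1 and 1.2 with $\epsilon_f>0$, this probability is at least*
$$\pi_k\Big(\theta^2-\frac{2kL\epsilon_f}{\gamma^2}\Big)\quad\text{if }\sigma=\sqrt{2\epsilon_f/L},$$
*and at least*
$$\pi_k\Big(\theta^2-\frac{C\sqrt nL\epsilon_f}{\gamma^2}\Big)-e^{-n}\quad\text{if }\sigma=n^{1/4}\sqrt{\epsilon_f/L}.$$

*Proof.* Let $\rho(w)=\phi(x+\sigma w)-\phi(x)-\sigma a^\top w$. For any constant $m$, we have $g=Pa+d$, where
$$d=\frac k{(k+1)\sigma}\sum_i\big(\rho(w_i)-m+\epsilon(x+\sigma w_i)\big)w_i.$$
Since $Pd=d$, it follows that $\|g-a\|^2=\gamma^2\beta_k+\|d\|^2$. In the affine case $d=0$.

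The matrix with columns $w_i$ has norm $\sqrt{(k+1)/k}$, so
$$\|d\|\le\sqrt{\frac k{k+1}}\,\frac\Delta\sigma+\frac{\sqrt k\,\epsilon_f}\sigma,\qquad\Delta^2=\sum_i(\rho(w_i)-m)^2.$$
Taking $m=0$ gives $\|d\|\le\sqrt k(L\sigma/2+\epsilon_f/\sigma)$, which proves the first bound.

Now take $m=\mathbb E\rho(w_0)$. The function $\rho$ is $L\sigma^2$-Lipschitz on the unit ball, so (T1) gives $\mathbb E\Delta^2\le2(k+1)L^2\sigma^4/n$. Moreover, $\Delta$ is a $\sqrt2L\sigma^2$-Lipschitz function of $U$. By (T1), $\Delta\le CL\sigma^2$ with probability at least $1-e^{-n}$. On this event $\|d\|\le CL\sigma+\sqrt n\epsilon_f/\sigma$, which proves the second bound. ∎

#### 2.2.1 A lower bound for all methods

A *method* chooses each evaluation point, and finally its output, as a measurable function of a random seed and the values already observed. The optimal mean-square error of linear randomized methods for such recovery problems was found by Novak [19]. The next result concerns the success probability and allows nonlinear, adaptive methods. Its proof uses the classical device of a nearly scale-invariant prior.

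**Theorem 2.10.** *Let $0\le k<n$ and $\gamma_0>0$. For every method that uses at most $k+1$ evaluations,*
$$\inf\mathbb P\big(\|g-a\|\le\theta\|a\|\big)\le\pi_k(\theta^2),$$
*where the infimum is over affine functions $f=\phi$ with $\|a\|\ge\gamma_0$.*

*Proof.* Let $f(y)=b_0+a^\top(y-x)$ with $a=e^\Lambda G$. Here $b_0\sim\mathcal N(0,A^2)$, $G\sim\mathcal N(0,I)$ and $\Lambda\sim\mathrm{Unif}[T,2T]$ are independent. We bound the average success probability as $A\to\infty$ and then $T\to\infty$. This suffices because $\mathbb P(\|a\|<\gamma_0)\to0$.

*Reduction to linear measurements.* The first point $y_0$ depends only on the seed. Given the seed and $a$, the laws of $f(y_0)$ and $b_0$ have total variation distance tending to zero as $A\to\infty$. By dominated convergence, at a cost of $o(1)$ we may regard $f(y_0)$ as independent of $a$ and include it in the seed. Every later value is $f(y_0)+a^\top(y_j-y_0)$. After fixing the seed, we have a deterministic rule that makes $k$ adaptive linear measurements of $a$.

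If $k=0$, success confines $\log\|a\|$ to an interval of length $\log\frac{1+\theta}{1-\theta}$. The probability of this tends to zero, uniformly over rules.

Let $k\ge1$ and $m=n-k$. By orthogonalizing and adding measurements if necessary, we may assume that there are exactly $k$ orthonormal measurement vectors. Complete them to an orthonormal basis, and let $(\zeta,\zeta')\in\mathbb R^k\times\mathbb R^m$ be the coordinates of $a$. Given $\Lambda$ and the earlier measurements, the unmeasured part of $a$ is an isotropic Gaussian in the orthogonal complement. By induction, $(\zeta,\zeta')\sim\mathcal N(0,e^{2\Lambda}I)$ given $\Lambda$. The coordinates of the output are functions of $\zeta$.

*A majorant for the prior.* At a point of norm $R$, the density of $(\zeta,\zeta')$ is at most
$$\frac1T\int_{-\infty}^\infty(2\pi)^{-n/2}e^{-n\lambda}\exp\big(-R^2e^{-2\lambda}/2\big)\,d\lambda=\frac{R^{-n}}{T\,|S^{n-1}|}.$$
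Let $\mathcal A=\{T-\sqrt T\le\log\|\zeta\|\le2T+\sqrt T\}$. Its probability does not depend on the rule and tends to one. In polar coordinates, the majorant restricted to $\mathcal A$ is $(1+2/\sqrt T)\,\mathbb Q$, where $\mathbb Q$ is a probability measure under which $(\zeta,\zeta')$ has uniform direction. It remains to show that the success probability under $\mathbb Q$ is at most $\pi_k(\theta^2)$.

*The optimal output.* Under $\mathbb Q$, the conditional density of $w=\zeta'/\|\zeta\|$ given $\zeta$ is proportional to $(1+\|w\|^2)^{-n/2}$. In particular, it does not depend on $\zeta$. Put $v=(1,w)/\|(1,w)\|\in S^m$, and let $v_0$ be its first coordinate. The surface element is $v_0^{m+1}dw$, so $v$ has density proportional to $v_0^{k-1}\mathbf 1\{v_0>0\}$. This density is nondecreasing in $v_0$.

Write the last $m$ coordinates of the output as $\|\zeta\|\bar w$. Success implies
$$\|(1,\bar w)-(1,w)\|\le\theta\|(1,w)\|.$$
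Thus $v$ lies in a spherical cap of angular radius $\arcsin\theta$ whose center is determined by $\zeta$. All such caps have the same area. By the monotonicity of the density, the cap centered at $(1,0)$ has the largest probability. That cap is the event
$$\|\zeta'\|^2\le\theta^2(\|\zeta\|^2+\|\zeta'\|^2),$$
which has $\mathbb Q$-probability $\pi_k(\theta^2)$. ∎

**Corollary 2.11.** *Under Assumptions 1.1 and 1.2 with $\epsilon_f>0$, let*
$$N^*=1+\min\{k:\pi_k(\theta^2)\ge1-\delta\}.$$

*(a) For any $\gamma_0$, no method with fewer than $N^*$ evaluations guarantees (1.1) with probability $1-\delta$ for all $\gamma\ge\gamma_0$.*

*(b) Unless $\pi_{N^*-1}(\theta^2)$ equals $1-\delta$ exactly, (2.12) gives this guarantee with $N^*$ evaluations when $\gamma_0$ is large enough.*

*(c) If $\theta$ is fixed, $\delta\le1/2$ and $\log(1/\delta)=o(n)$, then $N^*=(1-\theta^2+o(1))n$. Moreover, $(1-\theta^2+o(1))n$ evaluations suffice whenever $\gamma_0/(n^{1/4}\sqrt{L\epsilon_f})\to\infty$.*

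*Proof.* Part (a) is Theorem 2.10. Part (b) follows from the first bound in Theorem 2.9 and the continuity of $\pi_k$ at $\theta^2$.

For (c), $\beta_k$ is distributed as a 2-Lipschitz function of a uniform unit vector, and has mean $1-k/n$. By (T1), $\mathbb P(|\beta_k-1+k/n|>\zeta)\le2e^{-cn\zeta^2}$ for every $\zeta>0$. This determines $N^*$ up to $o(n)$. The last claim follows from the same inequality and the second bound in Theorem 2.9. ∎

### 2.3 Smoothing vs. Simplex Gradients

In the regime of Table 1, forward smoothing uses asymptotically $1/(\theta^2(1-\theta^2))\ge4$ times the optimal number of evaluations. Central smoothing uses twice as many again. At $\theta=1/2$, the counts are $8n$ for central smoothing, $4n$ for forward smoothing, $n$ for forward finite differences, and $3n/4$ for the random simplex.

The formula $n/\theta^2$ agrees with the simulations reported in [1, Figure 1] for a linear function with $n=32$. For $N/n=1,2,4,8,16$, the reported median relative errors are $0.98$, $0.70$, $0.50$, $0.35$, $0.25$. The corresponding values of $\sqrt{n/N}$ are $1$, $0.71$, $0.50$, $0.35$, $0.25$.

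## 3 Final Remarks

We have determined the worst-case error of the four smoothing estimates of [1] under bounded noise, together with the sample sizes and gradient norms they require. Gaussian and spherical directions are equivalent to leading order when $\log(1/\delta)=o(\min\{n,N\})$. At much higher confidence, Gaussian directions incur an additional error term that cannot be removed. Neither smoothing nor finite differences use the fewest evaluations for the norm condition; the random simplex does.

We have not optimized the absolute constants in the remainder terms. The lower bound for arbitrary methods uses noise-free functions, and is attained when the gradient is sufficiently above the noise. The exact optimum over all methods remains open when $\theta\|\nabla\phi(x)\|$ is comparable to $n^{1/4}\sqrt{L\epsilon_f}$.

## A Derivations

### A.1 Derivation of (2.5)

For Gaussian $u$, integration by parts gives $\mathbb E[ru]=\mathbb E\nabla r$. On the sphere of radius $\sqrt n$, it gives
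$$\frac{n-1}n\,\mathbb E[ru]=\mathbb E\nabla r-\frac1n\mathbb E\big[(u^\top\nabla r)u\big].$$
By (2.1) and (2.4), the last term has norm at most $s/\sqrt n$. Also, $\|\mathbb E\nabla r\|\le s\,\mathbb E(\|u\|/\sqrt n)^p\le s$. This proves the first two bounds.

For the third bound, replace $\xi$ by $-\xi$ if necessary, so that $\mathbb E\xi=\nu_\tau t$. If $\tau=\infty$, then $\xi$ is almost surely constant and the bound is immediate. Otherwise, couple $u$ with $G=\lambda\Theta$ as in Lemma 2.2. For a unit vector $v$, put $Z=v^\top G$. Then $\|v^\top u-Z\|_{L^2}\le\|\lambda-1\|_{L^2}\le C/\sqrt n$. Since $\mathbb E|Z+\tau|=\kappa_\tau+\tau\nu_\tau$,
$$\mathbb E[\xi Z]=\mathbb E[\xi(Z+\tau)]-\tau\nu_\tau t\le\kappa_\tau t .$$
Taking the supremum over $v$ completes the derivation.

### A.2 Derivation of (2.7)

Set $H_0(y)=L\|y\|^2/2$. For $0<\omega\le\pi/2$, write $\varrho=\|y'\|$ and define
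$$H_\omega(y)=\frac L2\begin{cases}\|y\|^2,&y_1\ge\varrho\tan(\omega/2),\\ -\|y\|^2,&y_1\le-\varrho\cot(\omega/2),\\ (\varrho^2-y_1^2)\cos\omega+2y_1\varrho\sin\omega,&\text{otherwise.}\end{cases}$$
In the variables $(y_1,\varrho)$, the gradient of the third piece is
$$L\,(-y_1\cos\omega+\varrho\sin\omega,\ \varrho\cos\omega+y_1\sin\omega).$$
It equals $L(y_1,\varrho)$ on the first boundary and $-L(y_1,\varrho)$ on the second. The gradients therefore match. By Euler's identity for 2-homogeneous functions, the values match too, so $H_\omega$ is $C^1$.

In the third region, the Hessian has eigenvalues $\pm L$ in the plane spanned by $e_1$ and $(0,y')$. In the remaining directions, its eigenvalue is $L(\cos\omega+(y_1/\varrho)\sin\omega)$, which runs from $-L$ to $L$ across the region. In the other two regions, the Hessian is $\pm LI$. Hence $\nabla H_\omega$ is $L$-Lipschitz. The identities (2.7) and the oddness of $H_{\pi/2}$ follow from the formula.

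Finally, the cubic $H(y)=\frac M6(3y_1\|y'\|^2-y_1^3)$ has
$$\nabla^2H(y)=M\begin{pmatrix}-y_1&y'^\top\\ y'&y_1I\end{pmatrix},$$
with eigenvalues $\pm M\|y\|$ and $My_1$. This matrix is linear in $y$ and has norm $M\|y\|$, so $\nabla^2H$ is $M$-Lipschitz.
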